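\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cR}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\bs}{\mathbf s}
\newcommand{\be}{\mathbf e}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\eapp}{\varepsilon_{\mathrm{app}}}
\allowdisplaybreaks

\title{Sharp Rates for Score Matching with Shallow ReLU Networks:\\ Upper Bounds, Lower Bounds, and Minimax Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the convergence exponent of denoising score matching (DSM) over shallow ReLU networks with constrained width and path norm. For smooth sub-Gaussian densities on $\RR^d$, Liu, Yang, and Zhu bounded the squared score error of this estimator at a fixed diffusion time by $\widetilde O(n^{-(d+3)/(2d+3)})$. We show that the same estimator, with a different width and budget, achieves $\widetilde O(n^{-4/5})$ in every dimension and for every sub-Gaussian law. The exponent $4/5$ is sharp for each non-Gaussian law satisfying their assumptions: no width and no budget up to $n^{1/10-\epsilon}$ improves it. If the $n$ observations are reused to form $N$ noisy pairs, the error becomes $\widetilde O(N^{-4/5}+n^{-1})$, and the term $N^{-4/5}$ is again sharp. For densities with $\beta$ normalized derivatives of polynomial growth, the resulting sampler has total-variation error $\widetilde O(n^{-\beta/(2\beta+d)})$, which is minimax optimal up to logarithms. One noise draw per observation suffices when $\beta\le2d$; resampling and extrapolation in time cover all larger $\beta$. In every dimension this improves the previous sampling rate $\widetilde O(n^{-(d+3)/(4d+6)})$ under the same assumptions.
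\end{abstract}

\section{Introduction}

A diffusion model learns the scores of noisy versions of the data law and uses them to run a noising process backwards~\cite{song}. For the Ornstein--Uhlenbeck (OU) process, the noisy observation at time $t>0$ is
\begin{equation}\label{eq:ou}
X_t=e^{-t}X_0+\sigma_tZ,\qquad \sigma_t^2=1-e^{-2t},
\end{equation}
where $X_0\sim P_0$ and $Z\sim\mathcal N(0,I_d)$ are independent. Let $P_t$ and $p_t$ be its law and density. The score $s_t=\nabla\log p_t$ is the regression function of $Y_t=-Z/\sigma_t$ on $X_t$, and \emph{denoising score matching} (DSM)~\cite{vincent} estimates it by least squares. The error of an estimate $f$ is
\[
\cR_t(f)=\int|f-s_t|^2\dd P_t .
\]

Liu, Yang, and Zhu~\cite{LYZ} analyzed DSM over shallow ReLU networks of width $m$ and path norm at most $M$. They assume that $P_0$ is sub-Gaussian and has a bounded density whose normalized derivatives grow polynomially through order
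\[
\beta_*=\lceil(d+5)/2\rceil .
\]
From $n$ observations they obtain score error $\widetilde O(n^{-(d+3)/(2d+3)})$ at a fixed time and sampling error $\widetilde O(n^{-(d+3)/(4d+6)})$ in total variation. The first exponent is the minimax exponent for regression over a path-norm ball~\cite{parhi,yangzhou}, and it decreases to $1/2$ as $d$ grows.

Diffusion scores are much smoother than general elements of that ball. We therefore ask two questions. What is the actual rate of this estimator? Can shallow networks yield a minimax optimal sampler?

\subsection{Main Results and Contributions}

\paragraph{A dimension-free exponent.}
For every sub-Gaussian $P_0$, with or without a density, the estimator of~\cite{LYZ} with width of order $n^{1/5}$ and a polylogarithmic budget satisfies
\[
\cR_t(\widehat s_t)=\widetilde O(n^{-4/5})
\]
at each fixed time, with high probability. The exponent is strictly larger than $(d+3)/(2d+3)$ for all $d\ge2$, and equal to it for $d=1$. If the observations are resampled to form $N$ noisy pairs and the network output is clipped, then for all $t>0$
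\begin{equation}\label{eq:intro}
\cR_t(\widehat s_t)=\widetilde O\Bigl(\sigma_t^{-2}\bigl[(N\sigma_t^d)^{-4/5}+(n\sigma_t^d)^{-1}\bigr]\Bigr).
\end{equation}
Clipping affects only the power of $\sigma_t$ in this bound (Theorem~\ref{thm:upper}). In particular, width of order $n^{1/4}$ and $N\asymp n^{5/4}$ pairs give a nearly parametric rate.

\paragraph{A matching lower bound.}
Fix any non-Gaussian law satisfying the assumptions of~\cite{LYZ}; one normalized derivative is enough. For every width, every budget $M$, and every measurable choice of the unclipped minimizer, Theorem~\ref{thm:lower} gives
\[
\EE\,\cR_t(\widehat s_t)+\frac{(1+M)^2}{n}\ \ge\ \frac{N^{-4/5}}{\log^An}.
\]
Here $N=n$ for the original estimator, so $4/5$ is its exact exponent among budgets $M\le n^{1/10-\epsilon}$. For the error on the training inputs, the budget may be arbitrary. Narrow networks cannot approximate the score, and the main work is to show that wide ones necessarily fit the noise. The class is nonconvex, and resampled labels are discrete given the data. We handle both difficulties with a finite-difference notion of degrees of freedom and a sparsification lemma for polytopes.

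\paragraph{Minimax reverse sampling.}
If the density has $\beta$ normalized derivatives of polynomial growth, then
\[
\TV(p_0,\widehat p_{\mathrm{out}})=\widetilde O\bigl(n^{-\beta/(2\beta+d)}\bigr),
\]
and no estimator has a better exponent on this class (Theorem~\ref{thm:sampling}, Proposition~\ref{prop:minimax}). Under the assumptions of~\cite{LYZ}, the exponent is
\[
\frac{\beta_*}{2\beta_*+d}\ \ge\ \frac{d+5}{4d+10}\ >\ \frac{d+3}{4d+6}.
\]
For $d\ge2$ it is reached by their estimator and their sampler, after changing only the tuning parameters.

\subsection{Related Work}

\paragraph{Score Regularity.}
We take from~\cite{LYZ} the normalized-derivative condition and the idea of differentiating either the Gaussian kernel or the initial density. Our mixed bound divides the derivatives between the two. Bounds on posterior moments by the logarithm of the mixture density go back at least to Jiang and Zhang~\cite{jiang}. Gao and Jiao~\cite{gao} prove analyticity of the denoiser at the noise scale around typical observations.

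\paragraph{Approximation by Shallow Networks.}
Sobolev rates up to smoothness $(d+3)/2$ appear in~\cite{petrushev,MSX}, and quasi-uniform hidden parameters saturate at that order~\cite{LMX}. Siegel and Xu~\cite{SX} showed that free parameters reach the rate $m^{-2}$, up to a logarithm, for very smooth spectral Barron functions, and that this order cannot be exceeded. This phenomenon underlies our exponent $4/5$. Their networks have unrestricted coefficients, whereas we need control of the path norm, the frequency scale, and the input measure. We combine a ridge decomposition in the manner of Petrushev~\cite{petrushev} with stratified sampling~\cite{makovoz,KB}.

\paragraph{Lower Bounds for Least Squares.}
Chatterjee~\cite{chatterjee} and Bellec~\cite{bellec17} give lower bounds for convex least-squares problems. Stein's identity relates the degrees of freedom of the Lasso to its active set~\cite{TT}, and Bellec~\cite{bellec25} relates the active set to the risk in the proportional regime. Hansen and Sokol~\cite{HS} show that, under Gaussian noise, the expected divergence of a nonconvex projection is a lower bound on its degrees of freedom. Our covariance inequality is a finite-difference analogue of their result. The passage from training inputs to population risk follows the optimistic-rate principle of~\cite{SST}.

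\paragraph{Statistical Benchmarks.}
Kernel estimators attain the second term of~\eqref{eq:intro}~\cite{zhang,wibisono,fu}, and deep networks attain its time integral~\cite{fu,gao}. For sub-Gaussian densities, \cite{zhang,fu,gao} obtain minimax total-variation exponents up to smoothness two. Higher smoothness is treated in~\cite{oko,dou,gao} for densities bounded below on a cube. Reuse of observations in DSM is studied in~\cite{oko,birrell}. Thus the benchmark exponents are known for other estimators. We show that one hidden layer reaches them, and we identify how many noisy pairs it needs at a fixed time. As in~\cite{LYZ}, the sampling analysis uses the theorem of Benton et al.~\cite{benton}.

\subsection{Organization}
Section~\ref{sec:setup} defines the estimators. Sections~\ref{sec:reg} and~\ref{sec:approx} treat regularity and approximation, and Section~\ref{sec:oracle} gives an oracle inequality. The upper and lower bounds are in Section~\ref{sec:rates}, and the sampling results are in Section~\ref{sec:sampling}. The longer proofs are in the appendices.

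\section{Problem Setup}\label{sec:setup}

\subsection{Data Distribution}
Write $|\cdot|$ for the Euclidean norm and $\Omega_R=\{|x|<R\}$. Let $g_t$ be the density of $\mathcal N(0,\sigma_t^2I_d)$, and let $a_t=(2\pi\sigma_t^2)^{-d/2}$ be its maximum.

\begin{assumption}[Sub-Gaussian data]\label{asm:tail}
$\EE\exp(|X_0|^2/b_0^2)\le2$ for some $b_0>0$.
\end{assumption}

\begin{assumption}[Normalized derivatives through order $\beta$]\label{asm:smooth}
For an integer $\beta\ge1$ and constants $H\ge1$ and $\kappa\ge0$, the law $P_0$ has a density $p_0\in W^{\beta,1}(\RR^d)$ with
\[
|\partial^\nu p_0(x)|\le H^{|\nu|}(1+|x|)^{\kappa|\nu|}p_0(x)\quad\text{a.e.},\qquad1\le|\nu|\le\beta .
\]
\end{assumption}

The hypotheses of the main theorem of~\cite{LYZ} imply both assumptions with $\beta=\beta_*$. Finite mixtures of nondegenerate Gaussians satisfy them for every $\beta$~\cite[Example~1]{LYZ}.

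Unless stated otherwise, the constants $C,c,A$ depend only on $d$ and $b_0$, and on $\beta,H,\kappa$ when Assumption~\ref{asm:smooth} is used. They may change between occurrences. The notation $\widetilde O$ hides logarithmic factors, whose powers may depend on the same parameters.

\subsection{Training Pairs}
Let $X_{0,1},\dots,X_{0,n}$ be i.i.d.\ from $P_0$. Given indices $I_1,\dots,I_N$ and independent standard Gaussian vectors $Z_1,\dots,Z_N$, form
\[
X_i=e^{-t}X_{0,I_i}+\sigma_tZ_i,\qquad Y_i=-Z_i/\sigma_t .
\]
We consider two schemes.
\begin{itemize}
\item[(S)] \emph{Single draw:} $N=n$ and $I_i=i$. Put $\mu=P_0$ and $\iota=0$.
\item[(R)] \emph{Resampling:} $N\ge n$, and the $I_i$ are i.i.d.\ uniform on $\{1,\dots,n\}$, independently of everything else. Let $\mu$ be the empirical law of the observations, and put $\iota=1$.
\end{itemize}
In both cases, conditionally on $\mu$, the pairs are i.i.d.\ and follow~\eqref{eq:ou} with initial law $\mu$. Unconditionally, each pair has the law of $(X_t,Y_t)$.

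\subsection{Shallow-Network Estimator}
Let $\varrho(z)=\max\{z,0\}$ and $\widetilde x=(x,1)$, and define
\[
\Sigma_{m,M}=\Bigl\{x\mapsto\sum_{l=1}^mc_l\,\varrho(\theta_l\cdot\widetilde x):\ \theta_l\in\mathbb S^d,\ \sum_l|c_l|\le M\Bigr\}.
\]
For $B\in(0,\infty]$, let $[\cdot]_B$ clip each coordinate to $[-B,B]$. The estimator is a measurable function of the training pairs satisfying
\begin{equation}\label{eq:erm}
\widehat s_t\in\operatorname*{arg\,min}_{f\in\{[g]_B:\ g\in(\Sigma_{m,M})^d\}}\ \frac1N\sum_{i=1}^N|f(X_i)-Y_i|^2 .
\end{equation}
The problem separates over output coordinates. \emph{Scheme (S) with $B=\infty$ is the estimator of~\cite{LYZ}.}

\section{Pointwise Regularity of Diffusion Scores}\label{sec:reg}

The first bound holds for any initial law. It shows that the score varies at scale $\sigma_t$, up to logarithms, wherever the density is not very small. Put $\Theta_t(x)=\log(a_t/p_t(x))\ge0$.

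\begin{prop}[Kernel bound]\label{prop:kernel}
For every $P_0$, $t>0$, $q\ge1$, and $|\nu|\ge1$,
\[
\EE\bigl[|Z|^q\mid X_t=x\bigr]\le C_q(1+\Theta_t(x))^{q/2},\qquad
|\partial^\nu\log p_t(x)|\le C_\nu\sigma_t^{-|\nu|}(1+\Theta_t(x))^{|\nu|/2}.
\]
Under Assumption~\ref{asm:tail}, $\Theta_t(x)\le C\sigma_t^{-2}(1+|x|)^2$.
\end{prop}

For smooth data, we place $\beta$ derivatives on $p_0$ and the remaining ones on the kernel.

\begin{prop}[Mixed bound]\label{prop:mixed}
Under Assumptions~\ref{asm:tail} and~\ref{asm:smooth}, the density has a continuous version with $0<p_0\le C$ and
\begin{equation}\label{eq:loglip}
|\log p_0(x)-\log p_0(x')|\le C(1+|x|+|x'|)^\kappa|x-x'| .
\end{equation}
Moreover, for all $t>0$ and $|\nu|\ge1$,
\begin{equation}\label{eq:mixed}
|\partial^\nu\log p_t(x)|\le C_\nu(1+|x|)^{A_\nu}\sigma_t^{-(|\nu|-\beta)_+}.
\end{equation}
\end{prop}

Thus $\beta$ derivatives of the score cost one factor $\sigma_t^{-1}$. A bound uniform in time gives only $\beta-1$ derivatives. Since the time integral of $\sigma_t^{-2}$ diverges only logarithmically, the extra derivative improves the sampling exponent.

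\section{Shallow-Network Approximation beyond Smoothness $(d+3)/2$}\label{sec:approx}

Write $\alpha_r=\frac1d(\frac{d+3}2-r)_+$. The $C^r$ norm is the largest supremum of a derivative of order at most $r$.

\begin{lem}[Approximation under an arbitrary input law]\label{lem:approx}
Let $1\le r\le2d$ be an integer, $R\ge1$, and $m\ge1$. Suppose that $\|f\|_{C^r(\Omega_{2R})}\le1$, and let $\pi$ be a measure on $\Omega_R$ of mass at most one. There is $f_m\in\Sigma_{m,M}$, with $M=CR^rm^{\alpha_r}\log(em)$, such that
\[
\|f-f_m\|_{L^2(\pi)}\le CR^rm^{-r/d}\log^{2d+1}(em).
\]
\end{lem}

\begin{proof}[Sketch of proof]
The part of $f$ at frequency $L$ is nearly an average of about $L^{d-1}$ ridge functions. We replace each by an unbiased random linear spline with knots adapted to $\pi$. The errors in different directions are independent, so the relative error is about $(L^d/m)^2$.
\end{proof}

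Define the local approximation error
\[
\eapp(m,M,R)=\inf_{f\in(\Sigma_{m,M})^d}\int_{\Omega_R}|f-s_t|^2\dd P_t .
\]

\begin{theorem}[Approximation of diffusion scores]\label{thm:approx}
Let $t>0$, $R\ge1$, $m\ge1$, and $\Lambda=R+\log(em/\sigma_t)$.
\begin{enumerate}
\item[(a)] For every $P_0$, if $M\ge C\Lambda^A\sigma_t^{-2d-1}$, then $\eapp\le C\Lambda^A\sigma_t^{-2}(m\sigma_t^d)^{-4}$.
\item[(b)] Under Assumptions~\ref{asm:tail} and~\ref{asm:smooth} with $\beta\le2d$, if $M\ge C\Lambda^A\sigma_t^{-1}m^{\alpha_\beta}$, then $\eapp\le C\Lambda^A\sigma_t^{-2}m^{-2\beta/d}$.
\end{enumerate}
\end{theorem}

\section{An Oracle Inequality for Denoising Score Matching}\label{sec:oracle}

For $\delta\in(0,1)$, set
\begin{equation}\label{eq:radii}
\ell=\log\frac{3N}{\sigma_t\delta},\qquad R=C_0\sqrt\ell,\qquad B_0=\frac R{\sigma_t}.
\end{equation}
Under Assumption~\ref{asm:tail}, we fix $C_0\ge1$ so that $\PP(|X_t|\ge R)+\PP(|Z|\ge R)\le e^{-4\ell}$ for all $t$ and $\ell\ge1$.

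\begin{theorem}[Oracle inequality]\label{thm:oracle}
Suppose that Assumption~\ref{asm:tail} holds. Let $B\in[B_0,\infty]$ and $\bar B=\min\{B,B_0+2MR\}$. In either scheme, with probability at least $1-\delta$,
\[
\cR_t(\widehat s_t)\le C\eapp(m,M,R)+C\bar B^2\left\{\frac{m\,(\ell+\log(m+M))}{N}+\iota\,\frac{\ell^{2+d/2}}{n\sigma_t^d}\right\}.
\]
\end{theorem}

The width is divided by the number of pairs $N$. The cost of reusing the observations is the last term, which does not involve the width.

\section{Sharp Rates for Shallow-Network Score Estimation}\label{sec:rates}

\subsection{Upper Bounds}
Let $C_1$ and $A_1$ be fixed, sufficiently large constants.

\begin{theorem}[Score-estimation rates]\label{thm:upper}
Suppose that Assumption~\ref{asm:tail} holds, and let $t>0$ and $\delta\in(0,1)$. Each bound below holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] In either scheme, take $m=\lceil N^{1/5}\sigma_t^{-4d/5}\rceil$ and $M=C_1\ell^{A_1}\sigma_t^{-2d-1}$. If $B=B_0$, then
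\[
\cR_t(\widehat s_t)\le C\ell^A\sigma_t^{-2}\Bigl[(N\sigma_t^d)^{-4/5}+\iota\,(n\sigma_t^d)^{-1}\Bigr].
\]
If $B=\infty$, the same bound holds with an additional factor $\sigma_t^{-4d}$.
\item[(b)] Suppose also that Assumption~\ref{asm:smooth} holds with $\beta\le2d$. In scheme (S), take $m=\lceil n^{d/(2\beta+d)}\rceil$ and $M=C_1\ell^{A_1}\sigma_t^{-1}m^{\alpha_\beta}$. If $B=B_0$, or if $B=\infty$ and $\beta\ge(d+3)/2$, then
\[
\cR_t(\widehat s_t)\le C\ell^A\sigma_t^{-2}n^{-2\beta/(2\beta+d)}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For these choices, $\Lambda+\log(m+M)\le C\ell$, so Theorem~\ref{thm:approx} applies. Insert it into Theorem~\ref{thm:oracle}. In (a), both $(m\sigma_t^d)^{-4}$ and $m/N$ are at most $2(N\sigma_t^d)^{-4/5}$. In (b), both $m^{-2\beta/d}$ and $m/n$ are at most $2n^{-2\beta/(2\beta+d)}$. If $B=B_0$, then $\bar B^2=C_0^2\ell\sigma_t^{-2}$. If $B=\infty$, then $\bar B^2\le C\ell^A\sigma_t^{-4d-2}$ in (a), and $\bar B^2\le C\ell^A\sigma_t^{-2}$ in (b), where $\alpha_\beta=0$.
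\end{proof}

\subsection{Lower Bounds for Every Width}

The next theorem concerns a single fixed law, so it also applies when the tuning is chosen with knowledge of $P_0$.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $P_0$ be a non-Gaussian law satisfying Assumption~\ref{asm:tail} and Assumption~\ref{asm:smooth} with $\beta=1$, and fix $t>0$. There are $A$ and $n_0$, depending only on $P_0$ and $t$, with the following property. In either scheme, for all $n\ge n_0$, $n\le N\le n^2$, $m\ge1$, and $M>0$, every estimator~\eqref{eq:erm} with $B=\infty$ satisfies
\begin{align}
\EE\,\frac1N\sum_{i=1}^N|\widehat s_t(X_i)-s_t(X_i)|^2+\frac1n&\ \ge\ \frac{N^{-4/5}}{\log^An},\label{eq:lower-in}\\
\EE\,\cR_t(\widehat s_t)+\frac{(1+M)^2}n&\ \ge\ \frac{N^{-4/5}}{\log^An}.\label{eq:lower-out}
\end{align}
\end{theorem}

The proof uses the following geometric fact. If a point of a polytope has little room to move along the coordinate directions, then it is close to a face of small dimension.

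\begin{lem}[Sparsification]\label{lem:sparse}
Let $F\subset\RR^N$ be a polytope. For $u\in F$, let $k(u)$ be the dimension of the smallest face containing $u$. For $\eta>0$, put
\[
G_\eta(u)=\sum_{i=1}^N\sum_{\epsilon=\pm1}\ \max_{v\in F-u}\bigl\{2\epsilon\eta v_i-|v|^2\bigr\}.
\]
Then some $u'\in F$ satisfies $|u'-u|^2+\eta^2k(u')\le5G_\eta(u)$.
\end{lem}

\begin{proof}[Sketch of proof of Theorem~\ref{thm:lower}]
We define a number $D$ that measures how the optimal loss responds to small changes of single labels. By Lemma~\ref{lem:sparse}, the fitted values are close to those of a network with $O(D)$ neurons. Up to logarithms, the covariance between fit and labels is at least $\EE D$. A network with $O(D)$ neurons can have this much covariance only if its mean squared error is at least of order $\EE D/N$, again up to logarithms. Such a network also has approximation error at least of order $D^{-4}$. The two obstructions balance at $D\asymp N^{1/5}$.
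\end{proof}

\begin{cor}[Exact exponent]\label{cor:exact}
Let $P_0$ and $t$ be as in Theorem~\ref{thm:lower}, and let $B=\infty$. Use scheme (S), with $\alpha=1$, or scheme (R), with $N=\lceil n^\alpha\rceil$ and $1\le\alpha<5/4$. For every $0<b<\frac12-\frac{2\alpha}5$ and all large $n$,
\[
N^{-4/5}\log^{-A}n\ \le\inf_{m\ge1,\ 0<M\le n^b}\EE\,\cR_t(\widehat s_t)\ \le\ N^{-4/5}\log^An .
\]
\end{cor}

\begin{proof}
In~\eqref{eq:lower-out}, the term $(1+M)^2/n$ is smaller than $N^{-4/5}$ by a power of $n$. For the upper bound, use Theorem~\ref{thm:upper}(a) with $\delta=n^{-2}$. On the exceptional event, $\cR_t(\widehat s_t)\le C(M^2+\sigma_t^{-2})$.
\end{proof}

\begin{remark}[Scope of the lower bound]
Gaussian laws must be excluded. Each coordinate of their score is affine and is represented by three neurons, so Theorem~\ref{thm:oracle} gives $\widetilde O(n^{-1})$. For very large budgets, \eqref{eq:lower-in} remains informative but~\eqref{eq:lower-out} does not. A network can then fit labels with thin spikes that contribute little to the population risk, and we make no claim about that risk.
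\end{remark}

\section{Minimax Rates for Reverse-Process Sampling}\label{sec:sampling}

\paragraph{The Sampler.}
For a grid $T=\tau_0>\dots>\tau_K=\gamma$, put $h_k=\tau_k-\tau_{k+1}$. Start from $\widehat X_0\sim\mathcal N(0,I_d)$ and iterate
\[
\widehat X_{k+1}=e^{h_k}\widehat X_k+2(e^{h_k}-1)\widehat s_{\tau_k}(\widehat X_k)+\sqrt{e^{2h_k}-1}\,\zeta_k
\]
with fresh standard Gaussian vectors $\zeta_k$. Let $\widehat p_{\mathrm{out}}$ be the density of $\widehat X_K$ given the training data.

\begin{lem}[{\cite[Theorem 2 and Corollary 1]{benton}, in the form given in \cite[Section 7]{LYZ}}]\label{lem:benton}
For $T\ge1$, $\gamma\in(0,1)$, and $K\ge\log(1/\gamma)$, there is a grid such that
\[
\operatorname{KL}(p_\gamma\,\|\,\widehat p_{\mathrm{out}})\le C\Bigl\{\sum_{k<K}h_k\cR_{\tau_k}(\widehat s_{\tau_k})+\frac{(T+\log(1/\gamma))^2}K+e^{-2T}\Bigr\},
\]
where $C$ depends only on $d$ and an upper bound for $\EE|X_0|^2$.
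\end{lem}

We use this grid with $T=\log n$, $\gamma=1/n$, and $K=n$. All networks are fitted from the same observations, with $\delta=n^{-3}$.

\paragraph{Two Training Procedures.}
\emph{Procedure I} applies when $\beta\le2d$. At each grid time it uses the single-draw estimator of Theorem~\ref{thm:upper}(b).

\emph{Procedure II} applies when $\beta\ge2$. Put $t_0=n^{-2/(2\beta+d)}$ and $J=\lfloor\beta/2\rfloor$. For $t\ge t_0$, it uses the estimator of Theorem~\ref{thm:upper}(a) in scheme (R), with $N=\lceil n^{5/4}\rceil$ and $B=B_0$. For $t<t_0$, it uses classical Richardson extrapolation:
\begin{equation}\label{eq:extrap}
\widehat s_t=\sum_{i=1}^J\lambda_i(t/t_0)\,\widehat s_{it_0},
\end{equation}
where $\lambda_1,\dots,\lambda_J$ are the Lagrange basis polynomials for the nodes $1,\dots,J$.

\begin{theorem}[End-to-end guarantee]\label{thm:sampling}
Suppose that Assumptions~\ref{asm:tail} and~\ref{asm:smooth} hold and $n\ge C$. For either procedure in its stated range, with probability at least $1-1/n$ and also in expectation,
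\[
\TV(p_0,\widehat p_{\mathrm{out}})\le Cn^{-\beta/(2\beta+d)}\log^An .
\]
\end{theorem}

The usual hypercube construction shows that the exponent is optimal.

\begin{prop}[Minimax lower bound]\label{prop:minimax}
Let $\kappa\ge1$, and let $H$ and $b_0$ be sufficiently large in terms of $d$ and $\beta$. Every estimator $\widehat p$ based on $n$ observations has $\EE\TV(p_0,\widehat p)\ge cn^{-\beta/(2\beta+d)}$ for some $p_0$ satisfying Assumptions~\ref{asm:tail} and~\ref{asm:smooth}.
\end{prop}

\begin{remark}
For $d\ge2$ we have $(d+3)/2\le\beta_*\le2d$. Procedure I therefore covers the setting of~\cite{LYZ} without clipping, resampling, or extrapolation. For example, the exponent for $d=2$ rises from $5/14$ to $2/5$. For $d=1$, Procedure II raises it from $2/5$ to $3/7$. For a finite Gaussian mixture in any dimension, Procedure I gives the exponent $2/5$, and Procedure II gives any exponent below $1/2$.
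\end{remark}

\section{Conclusion}
At a fixed diffusion time, the best exponent of shallow ReLU score matching with a moderate path-norm budget is $4/5$, independently of the dimension. This exponent applies to the number of noisy pairs, so resampling reduces the error until it is nearly parametric in the number of observations. Shallow networks also give minimax sampling exponents at every integer order of normalized smoothness.

Our results concern global minimizers. The constants and logarithmic powers depend on $d$, and the sampling procedures require knowledge of $\beta$. The population risk under very large budgets remains open, as does the lower bound for data without a regular density.

\section*{Appendix}
\appendix

\section{Proofs for Section~\ref{sec:reg}}

By the Fa\`a di Bruno formula, $\partial^\nu\log p_t$ is a fixed linear combination of products $\prod_l(\partial^{\nu_l}p_t/p_t)$ with $\nu_l\ne0$ and $\sum_l\nu_l=\nu$. It therefore suffices to bound the ratios $\partial^\nu p_t/p_t$. Let $\mathrm{He}_\nu$ denote the Hermite polynomial of multi-index $\nu$.

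\begin{proof}[Proof of Proposition~\ref{prop:kernel}]
Bayes' formula gives $\EE[e^{|Z|^2/2}\mid X_t=x]=a_t/p_t(x)$. Hence
\[
\PP\bigl(|Z|^2/2>\Theta_t(x)+z\mid X_t=x\bigr)\le e^{-z},
\]
and the moment bound follows by integration. The derivative bound follows from
\[
\partial^\nu p_t(x)/p_t(x)=(-\sigma_t)^{-|\nu|}\EE[\mathrm{He}_\nu(Z)\mid X_t=x].
\]
Under Assumption~\ref{asm:tail}, $P_0(\Omega_{2b_0})\ge1-2e^{-4}>1/2$. Thus $p_t(x)\ge\frac12a_t\exp(-(|x|+2b_0)^2/(2\sigma_t^2))$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mixed}]
For $\epsilon>0$, the weak gradient of $\log(p_0+\epsilon)$ is bounded by $C(1+|x|)^\kappa$. So $p_0$ has a continuous version, and letting $\epsilon\downarrow0$ gives positivity and~\eqref{eq:loglip}. Since $P_0(\Omega_{2b_0})>1/2$, we get $p_0(0)\ge c$, and hence $p_0(x)\ge\exp(-C(1+|x|)^{\kappa+1})$. Also $p_0\ge cp_0(x)$ on the ball of radius $(1+|x|)^{-\kappa}$ about $x$. Therefore
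\[
p_0(x)\le C(1+|x|)^{\kappa d}\,\PP(|X_0|\ge|x|-1)\le C .
\]

For $t\ge1$, \eqref{eq:mixed} follows from Proposition~\ref{prop:kernel}. Let $t\le1$. Given $X_t=x$, the density of $Z$ is proportional to $p_0(e^t(x-\sigma_tz))e^{-|z|^2/2}$. Bound its normalizing constant below by integrating over $|z|\le1$, and use $p_0\le C$. This gives
\[
\EE[e^{|Z|^2/4}\mid X_t=x]\le\exp\bigl(C(1+|x|)^{\kappa+1}\bigr).
\]
As in the preceding proof, every conditional moment of $Z$ is then bounded by a polynomial in $|x|$, uniformly in $t\le1$. The same holds for $X_0=e^t(x-\sigma_tZ)$.

Write $\nu=\nu'+\nu''$ with $|\nu'|=\min\{|\nu|,\beta\}$. Integration by parts gives
\[
\frac{\partial^\nu p_t(x)}{p_t(x)}=e^{t|\nu'|}(-\sigma_t)^{-|\nu''|}\,\EE\Bigl[\frac{\partial^{\nu'}p_0}{p_0}(X_0)\,\mathrm{He}_{\nu''}(Z)\Bigm|X_t=x\Bigr].
\]
In absolute value this is at most $C(1+|x|)^A\sigma_t^{-(|\nu|-\beta)_+}$. The inequality
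\begin{equation}\label{eq:super}
\sum_l(k_l-\beta)_+\le\Bigl(\sum_lk_l-\beta\Bigr)_+\qquad(k_l\ge0)
\end{equation}
extends the bound to products.
\end{proof}

\section{Proofs for Section~\ref{sec:approx}}

\begin{lem}[Band-limited functions]\label{lem:band}
Let $\pi$ be a measure on $\Omega_1$ of mass at most one. Let $F\in L^2(\RR^d)$ be real, with Fourier support in the ball of radius $L\ge1$. For integers $J\ge e^2L$ and $S\ge1$, there is a network $G$ of width at most $CJ^{d-1}S$ and path norm at most $CL^{(d+3)/2}\|F\|_2$ such that
\[
\|F-G\|_{L^2(\pi)}\le C\bigl((L/S)^2+L^{d/2}e^{-J}\bigr)\|F\|_2 .
\]
\end{lem}

\begin{proof}
\emph{Ridge decomposition.} Let $\mathrm d\omega$ be normalized surface measure on $\mathbb S^{d-1}$. Fourier inversion in polar coordinates gives a function $\phi$ with
\[
F(x)=\int_0^L\!\!\int e^{i\lambda\omega\cdot x}\phi(\lambda,\omega)\dd\omega\,\lambda^{d-1}\dd\lambda,\qquad
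\int_0^L\|\phi(\lambda,\cdot)\|_{L^2(\mathrm d\omega)}^2\lambda^{d-1}\dd\lambda\le C\|F\|_2^2 .
\]
By~\cite{BRV}, for each integer $Q\ge C_dJ^{d-1}$ there are points $\omega_1,\dots,\omega_Q\in\mathbb S^{d-1}$ whose equal-weight average integrates all polynomials of degree at most $2J$ exactly. (For $d=1$, use the two points $\pm1$.) Choose $J^{d-1}\le Q\le CJ^{d-1}$. Let $\phi_\lambda$ be the orthogonal projection of $\phi(\lambda,\cdot)$ onto spherical polynomials of degree at most $J$, and put
\[
\psi_q(z)=\operatorname{Re}\int_0^Le^{i\lambda z}\phi_\lambda(\omega_q)\lambda^{d-1}\dd\lambda .
\]
The quadrature is exact for $|\phi_\lambda|^2$, so Plancherel's theorem yields
\begin{equation}\label{eq:ridge}
\frac1Q\sum_q\|\psi_q\|_{H^2(\RR)}^2\le CL^{d+3}\|F\|_2^2 .
\end{equation}
For $|x|\le1$ and $\lambda\le L$, the Taylor polynomial $\mathcal T(\omega)$ of degree $J$ of $e^{i\lambda\omega\cdot x}$ has error at most $L^{J+1}/(J+1)!\le e^{-J}$ on the sphere. It also satisfies
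\[
\int\mathcal T\,\phi(\lambda,\cdot)\dd\omega=\int\mathcal T\,\phi_\lambda\dd\omega=\frac1Q\sum_q\mathcal T(\omega_q)\phi_\lambda(\omega_q).
\]
Applying Cauchy--Schwarz to the remainders, we obtain
\begin{equation}\label{eq:quad}
\sup_{|x|\le1}\Bigl|F(x)-\frac1Q\sum_q\psi_q(\omega_q\cdot x)\Bigr|\le CL^{d/2}e^{-J}\|F\|_2 .
\end{equation}

\emph{Random splines.} Fix $q$, and let $\pi_q$ be the image of $\pi$ under $x\mapsto\omega_q\cdot x$. Using a uniform grid and the quantiles of $\pi_q$, divide $[-1,1]$ into at most $3S$ intervals, each with length at most $1/S$ and with interior of $\pi_q$-mass at most $1/S$. For such an interval $I=[b,b']$ and $\tau\in I$, the tent
\[
T_\tau(z)=\frac{b'-\tau}{b'-b}\varrho(z-b)-\varrho(z-\tau)+\frac{\tau-b}{b'-b}\varrho(z-b')
\]
vanishes outside the interior of $I$ and is bounded by $|I|$. Let $\mathcal I\psi_q$ be the piecewise linear interpolant at the endpoints. On $[-1,1]$,
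\[
\psi_q=\mathcal I\psi_q-\sum_I\int_IT_\tau\,\psi_q''(\tau)\dd\tau .
\]
Put $w_I=\int_I|\psi_q''|$. Replace the integral over $I$ by $w_I\operatorname{sign}(\psi_q''(\tau_I))T_{\tau_I}$, where $\tau_I$ has density $|\psi_q''|/w_I$ on $I$. Terms with $w_I=0$ are omitted. Draw all $\tau_I$ independently, also across $q$, and call the result $\widehat\psi_q$.

On $[-1,1]$, the function $\widehat\psi_q$ is unbiased for $\psi_q$ and is a network with at most $CS$ neurons. Its path norm is at most
\[
C\Bigl(\|\psi_q\|_\infty+\|\psi_q'\|_\infty+\int_{-1}^1|\psi_q''|\Bigr)\le C\|\psi_q\|_{H^2(\RR)} .
\]
Its variance vanishes at the endpoints and is at most $|I|^2w_I^2\le S^{-3}\int_I|\psi_q''|^2$ inside $I$. Set $G(x)=Q^{-1}\sum_q\widehat\psi_q(\omega_q\cdot x)$. By independence, \eqref{eq:ridge}, and $Q\ge L^{d-1}$,
\[
\int\operatorname{Var}G(x)\,\pi(\mathrm dx)\le\frac1{Q^2S^4}\sum_q\|\psi_q''\|_2^2\le C(L/S)^4\|F\|_2^2 .
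\]
Together with~\eqref{eq:quad}, this shows that some realization has the stated error. By~\eqref{eq:ridge}, every realization has the stated path norm.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Replacing $f$ by $f(R\,\cdot)$ multiplies its $C^r$ norm by at most $R^r$. Replacing a network $G$ by $G(\cdot/R)$ does not increase its path norm. After multiplying by a cutoff, we may therefore assume that $R=1$, that $f$ has compact support in $\Omega_2$, and that $\|f\|_{C^r}\le C$.

Let $\varphi$ be a real Schwartz function of integral one whose Fourier transform is constant near zero and supported in the unit ball. Put $f_{\le j}=f*2^{jd}\varphi(2^j\cdot)$. Taylor's formula gives $\|f-f_{\le j}\|_p\le C2^{-jr}$ for $p\in\{2,\infty\}$. Hence $F_0=f_{\le0}$ and $F_j=f_{\le j}-f_{\le j-1}$ satisfy $\|F_j\|_2\le C2^{-jr}$.

Set $k=cm/\log^d(em)$. If $k<2$, then $m$ is bounded and the zero network suffices. Otherwise, for each $j$ with $2^{jd}\le k$, apply Lemma~\ref{lem:band} to $F_j$ with
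\[
L=2^j,\qquad J=\lceil e^2L+3\log k\rceil,\qquad S=\lceil kL^{1-d}\rceil,
\]
and add the networks. The total width is at most $Ck\log^d(ek)$, which is at most $m$ when $c$ is small. The path norm is at most $C\sum_j2^{j((d+3)/2-r)}\le Cm^{\alpha_r}\log(em)$. Since $r\le2d$, the error is at most
\[
Ck^{-r/d}+C\sum_{2^{jd}\le k}\bigl(k^{-2}2^{j(2d-r)}+k^{-5/2}\bigr)\le Ck^{-r/d}\log(ek).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
We apply Lemma~\ref{lem:approx} to each coordinate $j$, with $\pi$ the restriction of $P_t$ to $\Omega_R$.

For (a), let $L=\log(eR^d\sigma_t^{-d}m^8)\le C\Lambda$. Choose a smooth $\chi:\RR\to[0,1]$ equal to one on $(-\infty,1]$ and to zero on $[2,\infty)$, and put $f=\chi(\Theta_t/L)s_{t,j}$. Proposition~\ref{prop:kernel} and the chain rule give
\[
\|f\|_{C^{2d}(\RR^d)}\le C(\sqrt L/\sigma_t)^{2d+1}.
\]
Furthermore, $P_t(\Omega_R\cap\{\Theta_t>L\})\le CR^da_te^{-L}\le Cm^{-8}$, and $\EE s_{t,j}(X_t)^4\le3\sigma_t^{-4}$ by Jensen's inequality. Thus $\int_{\Omega_R}(f-s_{t,j})^2\dd P_t\le C\sigma_t^{-2}m^{-4}$. Now approximate $f$ with $r=2d$, for which $\alpha_r=0$.

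For (b), \eqref{eq:mixed} gives $\|s_{t,j}\|_{C^\beta(\Omega_{2R})}\le CR^A\sigma_t^{-1}$. Take $r=\beta$.
\end{proof}

\section{Proofs for Section~\ref{sec:oracle}}

Fix a coordinate $j$. Let $\bar P$ be the law of $(X_1,Y_{1,j})$ given $\mu$, let $\bar p$ be its input density, and let $\PP_N$ be the empirical law of the pairs. In scheme (R),
\begin{equation}\label{eq:weights}
\bar p=\frac1n\sum_{l=1}^ng^{(l)},\qquad g^{(l)}(x)=g_t(x-e^{-t}X_{0,l}),\qquad y^{(l)}(x)=\frac{(e^{-t}X_{0,l}-x)_j}{\sigma_t^2}.
\end{equation}
Given $\mu$ and the input $x$, the label takes the values $y^{(l)}(x)$ with weights proportional to $g^{(l)}(x)$.

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
\emph{Step I: Truncation.} Let $\bar s(x)=\EE\bigl[[Y_{t,j}]_{B_0}\mid X_t=x\bigr]$. Every $f$ in the scalar class $[\Sigma_{m,M}]_B$ is bounded by $\bar B$ on $\Omega_R$. Define
\[
h_f(x,y)=\bigl\{(f(x)-[y]_{B_0})^2-(\bar s(x)-[y]_{B_0})^2\bigr\}\one_{\Omega_R}(x),\qquad
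\mathcal E(f)=\int_{\Omega_R}(f-\bar s)^2p_t .
\]
Then $\EE h_f(X_t,Y_{t,j})=\mathcal E(f)$ and $|h_f|\le4\bar B|f-\bar s|\one_{\Omega_R}\le8\bar B^2$. With probability at least $1-\delta/3$, all $X_i$ and $Z_i$ lie in $\Omega_R$. On that event, $\widehat s_{t,j}$ minimizes $\PP_Nh_f$.

\emph{Step II: Reuse of the observations.} We claim that, with probability at least $1-\delta/(3d)$, for all $f$,
\begin{equation}\label{eq:reuse}
|\bar Ph_f-\mathcal E(f)|\vee\Bigl|\int_{\Omega_R}(f-\bar s)^2\bar p-\mathcal E(f)\Bigr|\le\frac{\mathcal E(f)}8+\Delta,\qquad
\Delta=C\iota\bar B^2\frac{\ell^{2+d/2}}{n\sigma_t^d}.
\end{equation}
In scheme (S) the left side is zero. In scheme (R), put
\[
U=\frac1n\sum_lg^{(l)}\bigl([y^{(l)}]_{B_0}-\bar s\bigr),\qquad V=2\bar B|\bar p-p_t|+2|U|,\qquad p_+=p_t+\frac{a_t}n .
\]
We have $\bar Ph_f=\int_{\Omega_R}\{(f-\bar s)^2\bar p-2(f-\bar s)U\}$. So the left side of~\eqref{eq:reuse} is at most
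\[
\int_{\Omega_R}|f-\bar s|V\le\frac{\mathcal E(f)}8+\frac{C\bar B^2R^da_t}n+2\Xi,\qquad\Xi=\int_{\Omega_R}\frac{V^2}{p_+}.
\]
At each $x$, both $U$ and $\bar B(\bar p-p_t)$ are averages of $n$ independent centered variables. These are bounded by $2\bar Ba_t$ and have variance at most $4\bar B^2a_tp_t(x)$. Bernstein's inequality gives the moment bound
\[
\|V(x)\|_{2q}\le C\bar Bq\sqrt{a_tp_+(x)/n},\qquad q\ge1.
\]
By Minkowski's inequality, $\|\Xi\|_q\le C\bar B^2q^2R^da_t/n$. Markov's inequality with $q=\ell+\log d$ proves~\eqref{eq:reuse}.

\emph{Step III: The noisy pairs.} Discretizing the $m(d+2)$ parameters gives a $1/N$-net of the class in $L^\infty(\Omega_R)$ with log-cardinality at most $z=Cm(\ell+\log(m+M))$. Condition on a $\mu$ satisfying~\eqref{eq:reuse}. Then $\bar Ph_f^2\le18\bar B^2(\mathcal E(f)+\Delta)$. Apply Bernstein's inequality on the net and combine it with~\eqref{eq:reuse}. With conditional probability at least $1-\delta/(3d)$,
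\[
|\PP_Nh_f-\mathcal E(f)|\le\tfrac12\mathcal E(f)+C(\Delta+\bar B^2z/N).
\]
This extends to the whole class, because passing to the net changes $h_f$ by at most $4\bar B/N$. Consequently,
\[
\mathcal E(\widehat s_{t,j})\le3\inf_f\mathcal E(f)+C(\Delta+\bar B^2z/N).
\]

\emph{Step IV: Removing the truncation.} Clipping at level $B$ does not increase $\mathcal E$, since $|\bar s|\le B_0\le B$. Also
\[
\int(\bar s-s_{t,j})^2p_t\le\EE\bigl[Y_{t,j}^2\one\{|Z|\ge R\}\bigr]\le C\bar B^2/N .
\]
Finally, $|\widehat s_{t,j}(x)|\le\bar B\sqrt{1+|x|^2}$ everywhere. By Cauchy--Schwarz, the risk outside $\Omega_R$ is at most $C\bar B^2e^{-2\ell}\le C\bar B^2/N$. Summing over $j$ completes the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:rates}}

Let $\be_1,\dots,\be_N$ be the standard basis of $\RR^N$, and let $\Pi_V$ be the orthogonal projection onto a subspace $V$.

\subsection{Proof of Lemma~\ref{lem:sparse}}

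Each term of $G_\eta$ is nonnegative. It is concave in $u$, as a partial maximum of a concave function over the convex set $\{(u,v):u+v\in F\}$. It is convex in $\eta$ and vanishes at $\eta=0$. Thus $G_\eta$ is concave on $F$, and $G_{\theta\eta}\le\theta G_\eta$ for $0\le\theta\le1$.

Let $F_u$ be the smallest face containing $u$, and let $V$ be its direction space. Call $u$ \emph{$\eta$-stable} if every chord of $F_u$ through $u$ has an endpoint at distance at least $\eta$ from $u$. Vertices are stable. If $u$ is $\eta$-stable, then for each $i$ one of the points $u\pm\eta\Pi_V\be_i$ lies in $F$. Hence
\begin{equation}\label{eq:stable}
G_\eta(u)\ge\eta^2\sum_i|\Pi_V\be_i|^2=\eta^2k(u).
\end{equation}
If $u$ is not $\eta$-stable, take a chord violating the condition and move to one of its endpoints at random, preserving the mean. This move has length at most $\eta$ and lowers $k$ by at least one.

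Put $\eta_l=2^{-l}\eta$. Since $u$ lies in the relative interior of $F_u$, it is $\eta_L$-stable for some $L$. Set $U_L=u$. For $l=L-1,\dots,0$, start from $U_{l+1}$ and make such moves at scale $\eta_l$ until reaching an $\eta_l$-stable point $U_l$. This takes at most $k(U_{l+1})$ moves. The whole sequence is a martingale with boundedly many steps. By~\eqref{eq:stable} and Jensen's inequality,
\[
\eta_l^2\,\EE k(U_l)\le\EE G_{\eta_l}(U_l)\le G_{\eta_l}(u)\le2^{-l}G_\eta(u).
\]
By orthogonality of martingale increments,
\[
\EE|U_0-u|^2\le\sum_{l=0}^{L-1}\eta_l^2\,\EE k(U_{l+1})\le4\sum_{l\ge0}2^{-l-1}G_\eta(u)=4G_\eta(u).
\]
Some realization of $U_0$ is therefore the required point. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

In this subsection, constants may depend on $P_0$ and $t$, but not on $n,N,m,M$. We assume that $n$ is large. We write $\ell=\log n$ and $R=C\sqrt\ell$, with $C$ so large that $\PP(|X_t|\ge R)+\PP(|Y_t|\ge R)\le n^{-4}$.

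If $s_t$ were affine, then $P_t$ would be Gaussian, and characteristic functions would show that $P_0$ is Gaussian. So some coordinate $s=s_{t,j}$ is not affine. It suffices to treat this coordinate. Let $q_x$ be the conditional law of the label given the input $x$ under $\bar P$, and let $s^\mu(x)$ be its mean. Define the following vectors in $\RR^N$:
\[
y=(Y_{i,j})_i,\quad u=(\widehat s_{t,j}(X_i))_i,\quad\bs=(s(X_i))_i,\quad\bs^\mu=(s^\mu(X_i))_i,\quad\xi=y-\bs^\mu .
\]
Given $\mu$ and the inputs, the $\xi_i$ are independent and centered. Unconditionally, $\|\xi_i\|_p\le2\|Y_{t,j}\|_p\le C\sqrt p$ for $p\ge1$.

\paragraph{Step I: The two regression functions are close.} We show that
\begin{equation}\label{eq:close}
\EE|\bs^\mu-\bs|^2\le C\ell^AN/n .
\end{equation}
Only scheme (R) needs proof. In the notation~\eqref{eq:weights}, $s^\mu-s=U/\bar p$, where now $U=n^{-1}\sum_lg^{(l)}(y^{(l)}-s)$. Let $v(x)=\operatorname{Var}(Y_{t,j}\mid X_t=x)$. Proposition~\ref{prop:kernel} gives $v(x)\le C(1+|x|)^2$. Since $\EE U^2\le a_tp_tv/n$, the event $\{\bar p\ge p_t/2\}$ contributes at most $2a_tv/n$ to $\EE[U^2/\bar p]$.

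On the complementary event, use $U^2/\bar p\le n^{-1}\sum_lg^{(l)}(y^{(l)}-s)^2$. For each $l$, that event implies $n^{-1}\sum_{l'\ne l}g^{(l')}<p_t/2$. The latter event is independent of $X_{0,l}$ and has probability at most $16a_t/(np_t)$ by Chebyshev's inequality. Altogether, $\EE[U^2/\bar p]\le18a_tv/n$ at every $x$. Integrate this over $\Omega_R$. Outside $\Omega_R$, use Cauchy--Schwarz and the bounded fourth moments of $s^\mu(X_1)$ and $s(X_1)$. This proves~\eqref{eq:close}.

\paragraph{Step II: Most labels are regular.} Put
\[
r=c_1R^{-\max\{1,\kappa\}},\qquad\eta=c_2r^2/\ell .
\]
The small constant $c_1$ is fixed in this step, and $c_2$ in Step V. Call $(x,z)\in\RR^d\times\RR$ \emph{regular} if
\begin{equation}\label{eq:regular}
q_x([z-2\eta,z+2\eta])\le\frac{256\eta}r\min\bigl\{q_x([z-3r,z-2r]),\ q_x([z+2r,z+3r])\bigr\}.
\end{equation}
We claim that
\begin{equation}\label{eq:bad}
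\PP\bigl((X_i,y_i)\text{ is not regular}\bigr)\le C\ell^A/n .
\end{equation}

The density of $(X_t,Y_t)$ at $(x,w)$ is a constant multiple of $p_0(e^t(x+\sigma_t^2w))e^{-\sigma_t^2|w|^2/2}$. Integrating out all label coordinates except $w_j$ gives the density $\mathsf p(x,z)$ of $(X_t,Y_{t,j})$. Since $p_0$ is bounded, restricting these coordinates to a ball of radius $R$ changes the integral by at most $Cn^{-4}$. Apply~\eqref{eq:loglip} to the restricted integral, with $c_1$ small. For $|x|,|z|\le R$ and $|z'-z|\le3r$, this gives
\[
\tfrac12\mathsf p(x,z)-n^{-2}\le\mathsf p(x,z')\le2\mathsf p(x,z)+n^{-2}.
\]
Let $\rho=C'\ell/(n\eta)$ with $C'$ large. Outside an event of probability $\rho(2R)^{d+1}+n^{-4}$, the point $(x,z)=(X_i,y_i)$ satisfies $|x|,|z|\le R$ and $\mathsf p(x,z)\ge\rho$. Then $\mathsf p(x,z')/\mathsf p(x,z)\in[1/4,4]$ whenever $|z'-z|\le3r$. Hence~\eqref{eq:regular} holds, with $64$ in place of $256$, for the measure $\mathsf m(I)=\int_I\mathsf p(x,z')\dd z'$. In scheme (S), $q_x$ is proportional to $\mathsf m$, which proves the claim.

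In scheme (R), $q_x$ is proportional to
\[
\widehat{\mathsf m}(I)=\frac1n\sum_lg^{(l)}(x)\one\{y^{(l)}(x)\in I\}.
\]
Condition on $I_i$, $X_{0,I_i}$, and $Z_i$. The summand with $l=I_i$ lies in $[0,a_t]$. The other $n-1$ summands are independent, lie in $[0,a_t]$, and have mean $\mathsf m(I)$. Each of the three intervals in~\eqref{eq:regular} has $\mathsf m(I)\ge C'\ell/(4n)$. By Bernstein's inequality, $\widehat{\mathsf m}(I)/\mathsf m(I)\in[1/2,2]$ for all three, except with probability $n^{-2}$. This proves~\eqref{eq:bad}.

\paragraph{Step III: A sparse substitute for the fit.}
Let $\mathcal C=\{(f(X_i))_i:f\in\Sigma_{m,M}\}$, a compact set depending only on the inputs. The function
\[
\Phi(w)=\max_{v\in\mathcal C}\bigl\{\langle w,v\rangle-\tfrac12|v|^2\bigr\}
\]
is convex and Lipschitz. At $w=y$ the maximum is attained by $u$, so $u\in\partial\Phi(y)$. Define
\[
\Delta_i=\Phi(y+\eta\be_i)+\Phi(y-\eta\be_i)-2\Phi(y),\qquad D=1+2\sum_{i=1}^N\min\{\Delta_i/\eta^2,1\}.
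\]
Note that $1\le D\le2N+1$.

Write $u=\sum_lc_l\phi_l$, where $\phi_l$ is the vector of values of the $l$th neuron and zero coefficients are omitted. Let $F$ be the convex hull of the points $\|c\|_1\operatorname{sign}(c_l)\phi_l$, with $F=\{0\}$ if the sum is empty. Then $F\subset\mathcal C$. The point $u$ is a convex combination of these points with positive weights, so it lies in the relative interior of $F$. Since $u$ minimizes the distance to $y$,
\begin{equation}\label{eq:orth}
\langle y-u,v\rangle=0\qquad\text{for all }v\in F-u .
\end{equation}
Testing the maximum with $u+v$ now gives
\[
\Phi(y\pm\eta\be_i)\ge\Phi(y)\pm\eta u_i+\max_{v\in F-u}\bigl\{\pm\eta v_i-\tfrac12|v|^2\bigr\}.
\]
Thus the two terms of $G_\eta(u)$ with index $i$ sum to at most $2\Delta_i$. They also sum to at most $2\eta^2$. Hence $G_\eta(u)\le\eta^2(D-1)$. By Lemma~\ref{lem:sparse} and Carath\'eodory's theorem, there is $u'\in F$ such that
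\begin{equation}\label{eq:subst}
|u'-u|\le\eta\sqrt{5D},\qquad u'\text{ is the value vector of a network with at most }5D\text{ neurons}.
\end{equation}

\paragraph{Step IV: The covariance dominates $D$.}
Condition on $\mu$, all inputs, and all labels except $Y_i$. Write $q=q_{X_i}$. Let $\varphi$ be $\Phi$ as a function of its $i$th argument, so that $\varphi''$ is a finite nonnegative measure. Redraw $Y_i$ independently from its conditional law, and let $y_i^\circ$ and $u_i^\circ$ be the resulting label and fitted value. Since $u_i\in\partial\varphi(y_i)$ and $u_i^\circ\in\partial\varphi(y_i^\circ)$, symmetry gives
\[
\EE[\xi_iu_i]=\EE\bigl[(y_i-y_i^\circ)_+(u_i-u_i^\circ)\bigr]\ge\int\tau(w)\,\varphi''(\mathrm dw),\qquad
\tau(w)=\EE\bigl[(y_i-y_i^\circ)\one\{y_i^\circ<w<y_i\}\bigr].
\]
On the other hand, $\Delta_i=\int(\eta-|w-y_i|)_+\,\varphi''(\mathrm dw)$.

Suppose that $|w-z|\le\eta$ for some $z$ with $(X_i,z)$ regular. Then $q(\{w\})\le256\eta/r\le1/2$, so one of the two open half-lines with endpoint $w$ has mass at least $1/4$. The interval from the minimum in~\eqref{eq:regular} on the opposite side is at distance at least $r$ from $w$. Therefore $\tau(w)$ is at least $r/4$ times that minimum, and
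\[
q([w-\eta,w+\eta])\le1024\,\eta r^{-2}\tau(w).
\]
By Fubini's theorem,
\[
\EE\bigl[\Delta_i\one\{(X_i,y_i)\text{ regular}\}\bigr]\le1024\,\eta^2r^{-2}\,\EE[\xi_iu_i].
\]
Remove the conditioning, sum over $i$, and use~\eqref{eq:bad} and $\EE\langle\xi,\bs^\mu\rangle=0$. We obtain
\begin{equation}\label{eq:covlow}
\EE D\le C\ell^AN/n+2048\,r^{-2}\,\EE\langle\xi,u-\bs^\mu\rangle .
\end{equation}

\paragraph{Step V: Large covariance forces large error.}
By Sauer's lemma, one neuron has at most $(N+1)^{d+1}$ activation patterns on the inputs. Once the patterns of $k$ neurons are fixed, the network values are linear in the $k(d+1)$ entries of the vectors $c_l\theta_l$. Hence the vectors $(f(X_i))_i-\bs^\mu$, over all networks $f$ with $k$ neurons and arbitrary coefficients, are covered by a family $\mathcal V_k$ of at most $(N+1)^{k(d+1)}$ subspaces of dimension at most $k(d+1)+1$. Put
\[
\Gamma=\sup_{k\ge1}k^{-1/2}\max_{V\in\mathcal V_k}|\Pi_V\xi| .
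\]

Given $\mu$ and the inputs, $\Gamma$ is a seminorm of $\xi$. By symmetrization, its $L^p$ norm is at most twice the one obtained after multiplying the $\xi_i$ by independent random signs. For each $k$, the $1/2$-nets of the unit spheres of all $V\in\mathcal V_k$ have at most $e^{Ck\ell}$ points in total. Apply Hoeffding's inequality to the signs and sum over these points and over $k$. For $z^2\ge C\ell$, the symmetrized variable exceeds $2z\max_i|\xi_i|$ with probability at most $2e^{-z^2/4}$. Therefore
\[
\|\Gamma\|_{2\ell}\le C\sqrt\ell\,\bigl\|\max_i|\xi_i|\bigr\|_{2\ell}\le C\ell .
\]
Since $1\le D\le2N+1$, H\"older's inequality gives
\[
\EE[\Gamma^2D]\le\|\Gamma\|_{2\ell}^2(2N+1)^{1/\ell}\,\EE D\le C\ell^2\,\EE D .
\]

By~\eqref{eq:orth} and~\eqref{eq:subst},
\begin{align*}
\langle\xi,u-\bs^\mu\rangle&=\langle\xi,u'-\bs^\mu\rangle+\langle u-\bs^\mu,u-u'\rangle\\
&\le(\Gamma+\eta)\sqrt{5D}\,|u-\bs^\mu|+5\eta\Gamma D .
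\end{align*}
Taking expectations, with a constant $C_2$ that does not depend on $\eta\le1$,
\[
\EE\langle\xi,u-\bs^\mu\rangle\le C_2\ell\sqrt{\EE D\cdot\EE|u-\bs^\mu|^2}+C_2\ell\eta\,\EE D .
\]
Choose $c_2=1/(4096C_2)$. Insert this bound into~\eqref{eq:covlow} and absorb its last term on the left. Young's inequality and~\eqref{eq:close} then yield
\begin{equation}\label{eq:Dbound}
\EE D\le C\ell^A\bigl(N/n+\EE|u-\bs|^2\bigr).
\end{equation}

\paragraph{Step VI: Few neurons also force large error.}
Since $s$ is smooth and not affine, there are a unit vector $\omega$, a constant $c_3>0$, and a cube $\mathcal Q$ with an edge parallel to $\omega$, on which $\partial_\omega^2s$ has constant sign and absolute value at least $c_3$. Along a segment parallel to $\omega$, a network $f$ with $k$ neurons has at most $k+1$ affine pieces. On each piece, the set $\{|f-s|\le\epsilon\}$ consists of at most two intervals. A second difference shows that each has length at most $4\sqrt{\epsilon/c_3}$. Thus, for $\epsilon=ck^{-2}$ with $c$ small, the set $S_f=\{|f-s|>\epsilon\}$ fills at least half of $\mathcal Q$.

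With probability tending to one, $\mu(\Omega_{2b_0})\ge1/2$. Then $\bar p\ge c$ on $\mathcal Q$, so $\bar P(S_f)\ge c$ for all such $f$. Take $k_0=\lceil N^{1/5}\rceil$ and $k=5k_0$. The subspace count in Step V, followed by Sauer's lemma on each subspace, shows that the sets $S_f$ have at most $e^{Ck\ell}$ traces on any $2N$ points. Since $k\ell/N\to0$, the Vapnik--Chervonenkis inequality gives $\sup_f|\PP_N(S_f)-\bar P(S_f)|\to0$ in probability. So, with probability at least $3/4$, every network with at most $5k_0$ neurons satisfies
\[
\sum_i(f(X_i)-s(X_i))^2\ge cNk_0^{-4}\ge c_4k_0 .
\]
On this event, $D\le k_0$ and~\eqref{eq:subst} imply
\[
|u-\bs|\ge\sqrt{c_4k_0}-\eta\sqrt{5k_0}\ge\tfrac12\sqrt{c_4k_0}.
\]
If $\PP(D\le k_0)\ge1/2$, it follows that $\EE|u-\bs|^2\ge c_4k_0/16$. Otherwise $\EE D\ge k_0/2$, and~\eqref{eq:Dbound} applies. In both cases,
\[
N^{1/5}\le C\ell^A\bigl(N/n+\EE|u-\bs|^2\bigr).
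\]
Dividing by $N$ and enlarging $A$ proves~\eqref{eq:lower-in}.

\paragraph{Step VII: The population risk.}
Put $M_1=1+M$. We may assume that $M\le n$, since otherwise~\eqref{eq:lower-out} is trivial. For $f\in\Sigma_{m,M}$, Proposition~\ref{prop:kernel} gives $|f(x)-s(x)|\le CM_1(1+|x|)$. Inputs outside $\Omega_R$ therefore contribute at most $CM_1^2/n$ to $N^{-1}\EE|u-\bs|^2$.

Sample $k$ neurons of $f$ independently, with probabilities proportional to the absolute coefficients, to form an unbiased estimate of $f$ in $\Sigma_{k,M}$. By symmetrization and contraction, its expected uniform error on $\Omega_R$ is at most $CMR/\sqrt k$; this is Maurey's argument. Now discretize its parameters. For each dyadic $\epsilon\in[n^{-1/2},CM_1R]$, we obtain an $\epsilon$-net of $\Sigma_{m,M}$ in $L^\infty(\Omega_R)$ with log-cardinality at most
\[
z_\epsilon=C(M_1R/\epsilon)^2\ell,
\]
whatever the width $m$. Enlarge $C$ so that $z_\epsilon\ge3\ell$.

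For $g$ in this net, let $S=\{x\in\Omega_R:|g-s|>2\epsilon\}$. Apply Bernstein's inequality to the pairs given $\mu$ and, in scheme (R), also to the observations. Except with probability $2e^{-2z_\epsilon}$,
\[
\PP_N(S)\le2\bar P(S)+Cz_\epsilon/N\le4P_t(S)+Cz_\epsilon/n .
\]
By a union bound, with probability at least $1-n^{-2}$, for all $f\in\Sigma_{m,M}$ and all these $\epsilon$,
\[
\PP_N\bigl(\Omega_R\cap\{|f-s|>3\epsilon\}\bigr)\le4P_t(|f-s|>\epsilon)+Cz_\epsilon/n .
\]
Multiply by $\epsilon^2$ and sum over the $O(\ell)$ dyadic values. This gives
\[
\PP_N\bigl[(f-s)^2\one_{\Omega_R}\bigr]\le C\int(f-s)^2\dd P_t+CM_1^2\ell^3/n .
\]
On the exceptional event, the left side is at most $CM_1^2R^2$. Hence
\[
N^{-1}\EE|u-\bs|^2\le C\,\EE\cR_t(\widehat s_t)+CM_1^2\ell^3/n,
\]
and~\eqref{eq:lower-out} follows from Step VI. \qed

\section{Proofs for Section~\ref{sec:sampling}}

\begin{proof}[Proof of Theorem~\ref{thm:sampling}]
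At most $n+\beta$ networks are fitted, and $\ell\le C\log n$ for each. So all the relevant bounds of Theorem~\ref{thm:upper} hold together with probability at least $1-1/n$. We show that, on this event, every grid time $t=\tau_k$ with $k<K$ satisfies
\begin{equation}\label{eq:alltimes}
\cR_t(\widehat s_t)\le C\sigma_t^{-2}n^{-2\beta/(2\beta+d)}\log^An .
\end{equation}
For Procedure I this is Theorem~\ref{thm:upper}(b). For Procedure II and $t\ge t_0$, it follows from Theorem~\ref{thm:upper}(a), because
\[
(N\sigma_t^d)^{-4/5}\le(n\sigma_t^d)^{-1}\le Cn^{-1}t_0^{-d/2}=Ct_0^\beta,\qquad t_0^\beta=n^{-2\beta/(2\beta+d)}.
\]
The same bound holds at the nodes $it_0$.

Now let $t<t_0$. The function $\phi=\log p_t$ solves
\[
\partial_t\phi=\Delta\phi+|\nabla\phi|^2+x\cdot\nabla\phi+d .
\]
By induction, $\partial_t^Js_t$ is a sum of products of spatial derivatives of $\phi$, with coefficients polynomial in $x$. Every factor has order at least one, and the total order is at most $2J+1$. By~\eqref{eq:mixed} and~\eqref{eq:super},
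\[
|\partial_\tau^Js_\tau(x)|\le C(1+|x|)^A\tau^{-(2J+1-\beta)/2},\qquad0<\tau\le1 .
\]
Since $2J+1-\beta\in\{0,1\}$, the right side is integrable at zero. On $(0,Jt_0]$, the Taylor polynomial of degree $J-1$ of $\tau\mapsto s_\tau(x)$ at $t_0$ therefore has error at most
\[
Ct_0^{J-1}\int_0^{Jt_0}|\partial_\tau^Js_\tau(x)|\dd\tau\le C(1+|x|)^At_0^{(\beta-1)/2}.
\]
The weights in~\eqref{eq:extrap} are bounded and reproduce this polynomial. Hence
\[
\cR_t\Bigl(\sum_i\lambda_i(t/t_0)s_{it_0}\Bigr)\le Ct_0^{\beta-1}.
\]

It remains to measure the errors at the nodes under $P_t$. Since $\beta\ge2$, \eqref{eq:mixed} gives $|\partial_t\phi|\le C(1+|x|)^A$. Choose $R=C\sqrt{\log n}$ with $P_t(\Omega_R^c)\le n^{-4}$. Then $t_0R^A\le C$, so $p_t\le Cp_{it_0}$ on $\Omega_R$. Outside $\Omega_R$, use $|\widehat s_{it_0}|^2\le Ct_0^{-1}\log n$ and $|s_{it_0}(x)|\le C(1+|x|)^A$. We obtain
\[
\int|\widehat s_{it_0}-s_{it_0}|^2\dd P_t\le C\cR_{it_0}(\widehat s_{it_0})+\frac{C\log n}{n^2t_0}\le Ct_0^{\beta-1}\log^An .
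\]
As $\sigma_t^2\le2t_0$, this proves~\eqref{eq:alltimes}.

Since $\sigma_t$ increases with $t$, we have $\sum_kh_k\sigma_{\tau_k}^{-2}\le\int_\gamma^T\sigma_t^{-2}\dd t\le C\log n$. Lemma~\ref{lem:benton} and Pinsker's inequality give the stated bound with $p_\gamma$ in place of $p_0$.

Finally, $P_\gamma$ is obtained from $P_0$ by adding $e^\gamma\sigma_\gamma Z$ and then multiplying by $e^{-\gamma}$. The $L^1$ bounds for translation and dilation yield
\[
\|p_\gamma-p_0\|_1\le C\sigma_\gamma\|\nabla p_0\|_1+\gamma\,\|d\,p_0+x\cdot\nabla p_0\|_1\le Cn^{-1/2},
\]
where both norms are bounded by Assumptions~\ref{asm:tail} and~\ref{asm:smooth}. The bound in expectation follows because total variation is at most one.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:minimax}]
Let $\varphi$ be the standard Gaussian density, and fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with integral zero. Put $h=1/\lceil n^{1/(2\beta+d)}\rceil$. For signs $\omega_k\in\{\pm1\}$ indexed by $k\in\{0,\dots,h^{-1}-1\}^d$, set
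\[
p_\omega(x)=\varphi(x)+\epsilon h^\beta\sum_k\omega_k\,\psi(x/h-k).
\]
For a small fixed $\epsilon$, we have $\frac12\varphi\le p_\omega\le\frac32\varphi$. The perturbation is supported in $[0,1]^d$, and its derivatives through order $\beta$ are bounded uniformly in $h$ and $\omega$. Hence all $p_\omega$ satisfy both assumptions when $H$ and $b_0$ are large.

Changing one sign changes the density on one cell, by $c\epsilon h^{\beta+d}$ in $L^1$. The squared Hellinger distance between the corresponding $n$-fold product laws is at most $Cn\epsilon^2h^{2\beta+d}\le C\epsilon^2$. Assouad's lemma~\cite[Theorem~2.12]{tsybakov} shows that, for small $\epsilon$, any estimator misidentifies a fixed fraction of the $h^{-d}$ signs in expectation for some $\omega$. Its expected $L^1$ error is then at least $ch^\beta$.
\end{proof}

\end{document}
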